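# Representation and realization of stochastic well-posed linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove stochastic counterparts of the representation and realization theorems of Salamon and Weiss. We work on separable Hilbert spaces with the filtration of $d$ Brownian motions, $1\le d\le\infty$. Our systems are only assumed to be linear, causal, time-invariant and, in mean square, continuous and locally bounded. First, we show that every such system is governed by a unique Itô equation, whose control, observation and noise operators may all be unbounded. Second, we identify the bounded time-invariant operators on square integrable adapted processes, isometrically, with the bounded noncommutative functions on a matrix half-space. Third, we realize every such function as the transfer function of a system, and we characterize admissible feedback operators. Finally, we prove that exact controllability by square integrable controls forces $\dim U\ge d\,\dim H$, where $U$ and $H$ are the control and state spaces. An infinite dimensional example shows that a control in the drift alone can nevertheless suffice.

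## 1. Introduction

The deterministic theory of well-posed linear systems rests on the equivalence of three descriptions. A system can be given by axioms, by a differential equation with unbounded coefficients, or by a bounded analytic function on a right half-plane. This equivalence is due to Salamon [17, 18] and Weiss [23]; see also [6, 21].

The stochastic theory has so far started from the equation. Lü [11] introduced well-posedness for
$$dX(t)=(AX(t)+Bu(t))\,dt+\mathscr M X(t)\,dW(t),\qquad Y(t)=CX(t),\tag{1.1}$$
with $B,C$ unbounded and $\mathscr M$ bounded, and asked in [11, Section 5] which parts of the deterministic theory survive. Lahbiri and Hadd [8] proved that (1.1) is well-posed whenever $(A,B,C)$ is regular, and expressed the output through the Yosida extension of $C$. Port-Hamiltonian systems are treated in [9], and certain unbounded noise operators of finite rank in [5]. In finite dimensions, the norm of the map $u\mapsto Y$ is the stochastic $H^\infty$-norm of [7].

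The converse problem is to derive the equation from axioms. It has been studied for evolutions without inputs and outputs. Skorokhod [20] gave sufficient conditions for a stochastic semigroup to solve an equation, and Lindsay and Wills [10] characterized the contraction cocycles on Fock space that do so. A transfer function theory for a different class of random systems, defined by Wick products, is given in [1].

Here we establish the equivalence of the three descriptions for systems driven by Brownian motion. We assume neither contractivity nor regularity, and we impose no condition on the way the noise enters.

We use the following notation. Hilbert spaces are complex and separable. The space $(\Omega,\mathcal F,\mathbb P)$ is the canonical space of independent real Brownian motions $W=(W_j)_{j\le d}$, $1\le d\le\infty$, and $\mathbb F=(\mathcal F_t)$ is their completed natural filtration. For a Hilbert space $E$:

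- $L^2_{\mathbb F}(J;E)$ is the space of progressively measurable, square integrable processes on an interval $J$. We put $\mathbb L(E)=L^2_{\mathbb F}(0,\infty;E)$, with local version $\mathbb L_{loc}(E)$.
- $\mathcal C_{\mathbb F}(E)$ is the space of adapted, mean-square continuous processes on $[0,\infty)$.
- $E^d$ is the Hilbert sum of $d$ copies of $E$, and $\int z\,dW=\sum_j\int z_j\,dW_j$ for $E^d$-valued $z$.

If $A$ generates a $C_0$-semigroup $(T(t))$ on $H$, with growth bound $\omega_0(A)$, then $H_1$ is $D(A)$ with the graph norm, $H_{-1}$ is the extrapolation space, and $A_{-1}\in\mathcal L(H,H_{-1})$ extends $A$. For $C\in\mathcal L(H_1,E)$ we set
$$C_\lambda=C\lambda R(\lambda,A),\qquad C_\Lambda x=\lim_{\lambda\to+\infty}C_\lambda x.$$
The *Yosida extension* $C_\Lambda$ is defined wherever this limit exists.

In Section 2, we define stochastic well-posed linear systems by two axioms. Theorem 2.6 shows that they are exactly the well-posed equations
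$$\begin{cases}dX=(A_{-1}X+Bu)\,dt+\big(M_\Lambda(X-Lu)+Nu\big)\,dW,\qquad X(0)=x,\\ Y=C_\Lambda(X-Lu)+Du,\end{cases}\tag{1.2}$$
where $L=R(\beta,A_{-1})B$ for a fixed real $\beta>\omega_0(A)$. The noise operator $M$ maps $H_1$ into $H_{-1}^d$, so it may be unbounded on both sides.

In Section 3, the right half-plane is replaced by the set of matrix tuples $(S,Z_1,Z_2,\dots)$ of all sizes with
$$S+S^*>\sum_jZ_jZ_j^*.$$
Bounded time-invariant operators correspond isometrically to bounded noncommutative functions on this set (Theorem 3.4), and each of them comes from an equation (1.2) (Theorem 3.5). These operators are the intertwiners of the regular representation of Arveson's exponential product system [2]. The discrete analogues of the two theorems, on the full Fock space, are known; see Popescu [15] and [3, 19]. We borrow the use of kernels, direct sums and similarities from that theory [4, 19].

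In Section 4, we apply these results to exact controllability, a question raised for unbounded $B$ in [8, Remark 2.11]. In finite dimensions, Peng [14] showed that the control must act surjectively on the diffusion; see also [12, 13]. We show that this condition can fail in infinite dimensions, but that its consequence $\dim U\ge d\dim H$ holds for all stochastic well-posed linear systems. In particular, finitely many scalar controls never control an infinite dimensional state exactly. Without noise, one boundary control suffices for a one dimensional transport equation.

## 2. Representation of stochastic well-posed linear systems

### 2.1. Deterministic well-posed linear systems

A deterministic well-posed linear system on $H,U,\mathscr Y$ is a linear map $(x,u)\mapsto(X,Y)$ from $H\times L^2_{loc}([0,\infty),U)$ to $C([0,\infty),H)\times L^2_{loc}([0,\infty),\mathscr Y)$ with two properties. First, $X(0)=x$, and the restrictions of $X,Y$ to $[0,\tau]$ depend boundedly on $x$ and $u|_{[0,\tau]}$. Second, $(X(s+\cdot),Y(s+\cdot))$ is the image of $(X(s),u(s+\cdot))$.

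The following result is due to Salamon and Weiss; see [21, Chapter 4].

**Theorem 2.1.** *For such a system there are a generator $A$, operators $B\in\mathcal L(U,H_{-1})$ and $C\in\mathcal L(H_1,\mathscr Y)$, and an analytic function $G_0:\{\operatorname{Re}\lambda>\omega_0(A)\}\to\mathcal L(U,\mathscr Y)$, bounded on each smaller right half-plane, such that*
$$X(t)=x+\int_0^t(A_{-1}X+Bu)\,ds,\qquad G_0(\lambda)-G_0(\beta)=(\beta-\lambda)CR(\lambda,A)R(\beta,A_{-1})B.$$
*For $u\in L^2([0,\infty),U)$ and $\operatorname{Re}\lambda>\max(0,\omega_0(A))$, the Laplace transforms satisfy*
$$\hat Y(\lambda)=CR(\lambda,A)x+G_0(\lambda)\hat u(\lambda).$$

With $L=R(\beta,A_{-1})B$ and $D=G_0(\beta)$, it follows that
$$C_\lambda L=\frac{\lambda}{\lambda-\beta}\,(D-G_0(\lambda)).\tag{2.1}$$

The system is *regular*, with feedthrough $D_0$, if $G_0(\lambda)\to D_0$ strongly as $\lambda\to+\infty$. By [23], this is equivalent to $t^{-1}\int_0^tY\,ds\to D_0v$ as $t\downarrow0$, for $x=0$ and each constant input $v$.

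### 2.2. The axioms and the mean system

Let $\omega\oplus_s\omega'$ be the path that follows $\omega$ until time $s$ and then has the increments of $\omega'$. For a random variable $\eta$ and a process $v$, put
$$(\sigma_s\eta)(\omega)=\eta(\omega\oplus_s\cdot),\qquad(\sigma_sv)(\omega)=\big(v(s+r,\omega\oplus_s\cdot)\big)_{r\ge0}.$$
By independence of increments, these formulas define unitary maps
$$L^2(\Omega,E)\to L^2_{\mathcal F_s}(\Omega,L^2(\Omega,E)),\qquad L^2_{\mathbb F}(s,\infty;E)\to L^2_{\mathcal F_s}(\Omega,\mathbb L(E)).$$
The inverse of the second map sends $f\otimes v$ to
$$(f\otimes_sv)(t)=\mathbf 1_{\{t>s\}}\,f\cdot v(t-s)\circ\theta_s,\qquad \theta_s\omega=\omega(s+\cdot)-\omega(s).$$

Bounded operators are applied to random elements pointwise in $\omega$. Averaging $\sigma_s\eta$ over $\omega'$ gives $\mathbb E[\eta\,|\,\mathcal F_s]$. Moreover,
$$\sigma_s(\sigma_{s+t}v)=\sigma_t(\sigma_sv),\qquad\sigma_s\int_s^{s+t}z\,dW=\int_0^t\sigma_sz\,dW.\tag{2.2}$$
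The first identity, which also holds for random variables, is associativity of concatenation. The second is checked on elementary processes.

**Definition 2.2.** A *stochastic well-posed linear system* $\Sigma$ on $H,U,\mathscr Y$ is a linear map
$$H\times\mathbb L_{loc}(U)\ni(x,u)\mapsto\big(X(\cdot;x,u),Y(\cdot;x,u)\big)\in\mathcal C_{\mathbb F}(H)\times\mathbb L_{loc}(\mathscr Y)$$
with the following properties.

**(W1)** $X(0)=x$, and for each $\tau>0$ there is $c_\tau$ such that
$$\sup_{t\le\tau}\mathbb E\|X(t)\|^2+\mathbb E\int_0^\tau\|Y\|^2dt\le c_\tau\Big(\|x\|^2+\mathbb E\int_0^\tau\|u\|^2dt\Big).$$

**(W2)** For all $s,t\ge0$, almost surely,
$$\sigma_s\big(X(s+t)\big)=X(t;X(s),\sigma_su),\qquad\sigma_sY=Y(\cdot;X(s),\sigma_su).$$

Axiom (W1) includes causality. Axiom (W2) says that, given the past, the system restarts from its current state with fresh noise.

We call $\Sigma$ *stable* if it is bounded from $H\times\mathbb L(U)$ to $\mathbb L(H)\times\mathbb L(\mathscr Y)$ and $\mathbb E\|X(t;x,0)\|^2\le ce^{-\delta t}\|x\|^2$ for some $c,\delta>0$. The rescaled system
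$$\Sigma_\gamma:(x,u)\mapsto e^{-\gamma\cdot}(X,Y)(\cdot;x,e^{\gamma\cdot}u)$$
satisfies the axioms and is stable for large $\gamma$. To see this, let $a_n$ and $b_n$ be the $L^2$-norms of $X(n)$ and $u|_{(n,n+1)}$. By (W2) and (W1), the norms of $Y|_{(n,n+1)}$ and of $X(t)$, $n\le t\le n+1$, are at most $c(a_n+b_n)$. Hence $a_n\le c^na_0+\sum_{i<n}c^{n-i}b_i$, and Young's inequality applies when $e^\gamma>c$.

**Lemma 2.3.** *For deterministic $u$, the map $(x,u)\mapsto(\bar X,\bar Y):=(\mathbb EX,\mathbb EY)$ is a deterministic well-posed linear system, called the mean system. For every $u\in\mathbb L_{loc}(U)$,*
$$\mathbb EX(t;x,u)=\bar X(t;x,\mathbb Eu),\qquad\mathbb EY(\cdot;x,u)=\bar Y(\cdot;x,\mathbb Eu).\tag{2.3}$$

*Proof.* If $u$ is deterministic, then $\sigma_su=u(s+\cdot)$, and the first assertion follows by taking expectations in (W2).

By linearity, (W1) and the density of elementary processes, it suffices to prove (2.3) for $x=0$ and $u=f\otimes_sv$ with $v$ deterministic. In this case $X$ and $Y$ vanish on $[0,s]$, and (W2) gives
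$$X=f\otimes_sX(\cdot;0,v),\qquad Y=f\otimes_sY(\cdot;0,v).$$
Their expectations do not change if $f$ is replaced by $\mathbb Ef$, that is, if $u$ is replaced by $\mathbb Eu$. ∎

From now on, $A,B,C,G_0$ belong to the mean system, $\beta>\omega_0(A)$ is fixed, $L=R(\beta,A_{-1})B$ and $D=G_0(\beta)$. The next result shows that the output rule of the mean system holds along almost every trajectory. Its deterministic prototype is in [22].

**Proposition 2.4.** *For all $x$ and $u$,*
$$C_\lambda(X-Lu)+Du\longrightarrow Y\qquad(\lambda\to+\infty),$$
*both in $L^2_{\mathbb F}(0,\tau;\mathscr Y)$ for every $\tau>0$ and for almost every $(t,\omega)$.*

*Proof.* Rescaling replaces $A,\beta,C_\lambda$ by $A-\gamma$, $\beta-\gamma$, $\frac{\lambda}{\lambda+\gamma}C_{\lambda+\gamma}$, and preserves $L$ and $D$. So we may assume that $\Sigma$ is stable and, by causality, that $u\in\mathbb L(U)$.

For $v\in\mathbb L(E)$, put
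$$v_\lambda(s)=\mathbb E\Big[\lambda\int_0^\infty e^{-\lambda r}v(s+r)\,dr\,\Big|\,\mathcal F_s\Big],\qquad h_n(s)=\sup_{\lambda\ge n}\lambda\int_0^\infty e^{-\lambda r}\|v(s+r)-v(s)\|\,dr.$$
We take progressively measurable versions of the conditional expectations. For almost every $\omega$, $h_n$ decreases to zero at the Lebesgue points of $v(\cdot,\omega)$. It is dominated by $\|v\|$ plus the one-sided Hardy–Littlewood maximal function of $\|v\|$. Hence $h_n\to0$ in $L^2((0,\infty)\times\Omega)$.

The decreasing sequence $\mathbb E[h_n(s)\,|\,\mathcal F_s]$ therefore tends to zero in $L^2$ and almost everywhere. For each $\lambda\ge n$ it dominates $\|v_\lambda(s)-v(s)\|$ almost everywhere. Thus $v_\lambda\to v$ in $\mathbb L(E)$, and almost everywhere along rational $\lambda$.

Now apply (2.3) to the restarted trajectory in (W2), and take Laplace transforms. Theorem 2.1 gives
$$Y_\lambda(s)=C_\lambda X(s)+G_0(\lambda)u_\lambda(s).$$
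Together with (2.1), this yields
$$C_\lambda(X-Lu)+Du=Y_\lambda+G_0(\lambda)(u-u_\lambda)+\frac{\beta}{\lambda-\beta}(G_0(\lambda)-D)u.$$
Since $G_0(\lambda)$ stays bounded, the right-hand side tends to $Y$ in $\mathbb L(\mathscr Y)$, and almost everywhere along rational $\lambda$. The left-hand side is continuous in $\lambda$ at every $(t,\omega)$, so the restriction to rational $\lambda$ can be dropped. ∎

### 2.3. The representation theorem

Consider a generator $A$, a real number $\beta>\omega_0(A)$, and operators
$$B\in\mathcal L(U,H_{-1}),\quad C\in\mathcal L(H_1,\mathscr Y),\quad D\in\mathcal L(U,\mathscr Y),\quad M\in\mathcal L(H_1,H_{-1}^d),\quad N\in\mathcal L(U,H_{-1}^d).$$

**Definition 2.5.** A *solution* of (1.2) is a pair $(X,Y)$ with $X\in\mathcal C_{\mathbb F}(H)$ such that the limits
$$z=\lim_{\lambda\to+\infty}M_\lambda(X-Lu)+Nu,\qquad Y=\lim_{\lambda\to+\infty}C_\lambda(X-Lu)+Du\tag{2.4}$$
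exist in $L^2_{\mathbb F}$ on bounded intervals, and
$$X(t)=x+\int_0^t(A_{-1}X+Bu)\,ds+\int_0^tz\,dW\quad\text{in }H_{-1},\qquad t\ge0.\tag{2.5}$$
We call $z$ the *diffusion coefficient*. The equation is *well-posed* if for all $(x,u)\in H\times\mathbb L_{loc}(U)$ it has a solution, and these solutions obey (W1).

**Theorem 2.6.**

(i) *Equation (1.2) has at most one solution. If it is well-posed, its solutions form a stochastic well-posed linear system.*

(ii) *Every stochastic well-posed linear system arises in this way. The generator $A$ is unique and, once $\beta$ is fixed, so are $B,C,D,M,N$.*

(iii) *For a well-posed equation, the limits (2.4) also exist almost everywhere. In particular, $X(t)-Lu(t)\in D(M_\Lambda)\cap D(C_\Lambda)$ for a.e. $t$, $\mathbb P$-a.s.*

*Proof.* (i) Let $X$ be a solution with $x=0$ and $u=0$. Let $\Pi_n$ be the projection onto the $n$th Wiener chaos, with $\Pi_{-1}=0$. Suppose that $\Pi_{n-1}X=0$. Then $\Pi_{n-1}z=\lim M_\lambda\Pi_{n-1}X=0$. Since $\Pi_n\int z\,dW=\int\Pi_{n-1}z\,dW$, we get
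$$\Pi_nX(t)=\int_0^tA_{-1}\Pi_nX\,ds.$$
Uniqueness for the abstract Cauchy problem in $L^2(\Omega,H_{-1})$ gives $\Pi_nX=0$. By induction $X=0$, and then $Y=0$.

Assume now that the equation is well-posed. By uniqueness the solution map is linear. By (W1), the approximants in (2.4) are bounded operators on $H\times L^2_{\mathbb F}(0,\tau;U)$. They converge strongly, so they are uniformly bounded along any sequence $\lambda_n\to\infty$. Hence they also converge strongly on square integrable, $\mathcal F_s$-measurable random data.

Follow the solution until time $s$, and continue it by $\sigma_s^{-1}(X,Y)(\cdot;X(s),\sigma_su)$. The resulting pair satisfies (2.4) by the preceding observation, and (2.5) by (2.2). By uniqueness it is the original solution. This is (W2).

(ii) Given $\Sigma$, define the $H_{-1}$-valued process
$$m(t;x,u)=X(t)-x-\int_0^t(A_{-1}X+Bu)\,ds.$$
By Lemma 2.3 and Theorem 2.1, $\mathbb Em(t;x,u)=0$ for all data. By (W2),
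$$\sigma_s\big(m(s+t)-m(s)\big)=m(t;X(s),\sigma_su).\tag{2.6}$$
Averaging over $\omega'$ shows that $m$ is a square integrable martingale. Itô's representation theorem gives a unique $z\in\mathbb L_{loc}(H_{-1}^d)$ with $m=\int z\,dW$.

The map $(x,u)\mapsto(X,z)$ is linear, and it satisfies (W1) by Itô's isometry. From (2.6), (2.2) and uniqueness of the integrand, $\sigma_sz=z(\cdot;X(s),\sigma_su)$. Thus $(X,z)$ is itself a stochastic well-posed linear system, with output space $H_{-1}^d$ and the same $A$ and $B$.

Let $M$ be the observation operator of its mean system, and let $N$ be the value at $\beta$ of the corresponding transfer function. Proposition 2.4, applied to $(X,z)$ and to $(X,Y)$, gives (2.4) in $L^2$ and almost everywhere. So $(X,Y)$ solves (1.2).

For uniqueness, consider any equation (1.2) with these solutions. Taking expectations in (2.5) determines $A$ and $B$, hence also $L$ and $z$. For $u=0$ and $x\in D(A)$, (2.4) gives $\mathbb Ez(t)=MT(t)x$ and $\mathbb EY(t)=CT(t)x$. This determines $M$ and $C$, and then (2.4) determines $N$ and $D$.

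(iii) By (i) and the uniqueness just proved, a well-posed equation is the one constructed in (ii). ∎

**Corollary 2.7.** *One has $X(t)\in D(C_\Lambda)$ almost everywhere, for all data, if and only if the mean system is regular. In that case $Y=C_\Lambda X+D_0u$. The same statements hold for the system $(X,z)$ and $M_\Lambda$.*

*Proof.* By Theorem 2.6(iii), the first property is equivalent to $LU\subset D(C_\Lambda)$; for necessity, use constant inputs. By (2.1), this inclusion is equivalent to regularity, and then $C_\Lambda L=D-D_0$. ∎

**Remark 2.8.** The systems (1.1) of [8] are the case $M=\mathscr M|_{H_1}$, $N=\mathscr ML$, with a regular mean system and $D_0=0$. The $L^2$-convergence of $C_\lambda$ on the stochastic convolution is shown in the proof of [8, Proposition 2.13]. That proof obtains almost everywhere convergence along a subsequence, and Theorem 2.6(iii) supplies the full limit.

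**Example 2.9.** The space $H_{-1}$ is needed even for $d=1$. On the circle, consider
$$dX=-\partial^4X\,dt+\delta_0\,X(t,0)\,dW,\qquad H=L^2.$$
Near $t=0$ we have $\|T_{-1}(t)\delta_0\|=O(t^{-1/8})$ and $q(t):=(T_{-1}(t)\delta_0)(0)=O(t^{-1/4})$. Since $q^2$ is locally integrable, Picard iteration gives a unique $g\in\mathbb L_{loc}(\mathbb C)$ with
$$g(t)=(T(t)x)(0)+\int_0^tq(t-s)g(s)\,dW(s),$$
and $\mathbb E|g(t)|^2\le ct^{-1/4}\|x\|^2$ on bounded intervals. Hence
$$X(t)=T(t)x+\int_0^tT_{-1}(t-s)\delta_0\,g(s)\,dW(s)$$
belongs to $\mathcal C_{\mathbb F}(H)$ and satisfies (W1). It satisfies (W2) by uniqueness of $g$. Its diffusion coefficient is $z=g\delta_0$, so $Mx=x(0)\delta_0$. This is not in $H$ unless $x(0)=0$.

## 3. Transfer functions and realization

### 3.1. A stochastic Laplace transform

A *frequency* of size $n$ is a tuple $p=(S,(Z_j)_{j\le d})$ of complex $n\times n$ matrices with $\sum\|Z_j\|^2<\infty$. Put
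$$\mathscr L_p\rho=S\rho+\rho S^*-\sum_jZ_j\rho Z_j^*,\qquad\mathbb H_\gamma=\{p:\ \mathscr L_pI>2\gamma I\},$$
where all sizes are allowed. The role of $e^{-\lambda t}$ is played by the matrix solution of
$$de_p=-Se_p\,dt+\sum_jZ_je_p\,dW_j,\qquad e_p(0)=I.$$

By Itô's formula, $\mathbb E[e_p(t)\rho\,e_p(t)^*]=e^{-t\mathscr L_p}\rho$, so this semigroup preserves positivity. If $\mathscr L_pI\ge\delta I$, then $\frac d{dt}e^{-t\mathscr L_p}I\le-\delta e^{-t\mathscr L_p}I$. Thus, for $p\in\mathbb H_0$, the process $e_p$ decays exponentially in mean square, and
$$\mathscr L_p^{-1}\rho=\mathbb E\int_0^\infty e_p(t)\rho\,e_p(t)^*\,dt.\tag{3.1}$$

We identify $\mathbb C^n\otimes E$ with $E^n$. Matrices act on the first factor and operators on the second. For $p\in\mathbb H_0$, $u\in\mathbb L(E)$, $a\in\mathbb C^n$ and $w\in E^n$, define
$$\hat u(p)a=\mathbb E\int_0^\infty e_p(t)a\otimes u(t)\,dt,\qquad k(p,a,w)(t)=\sum_i\overline{(e_p(t)a)_i}\;w_i.$$
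Then $\langle\hat u(p)a,w\rangle=\langle u,k(p,a,w)\rangle_{\mathbb L(E)}$. We call the processes $k(p,a,w)$ *kernels*. A matrix $Q$ *intertwines* $p$ with $p'$ if $QS=S'Q$ and $QZ_j=Z_j'Q$ for all $j$.

**Lemma 3.1.** *Let $p,p'\in\mathbb H_0$.*

(a) *$\|k(p,a,w)\|^2=\langle\mathscr L_p^{-1}(aa^*)w,w\rangle$. In particular, if $\mathscr L_pI=\sum_ia_ia_i^*$, then $\sum_i\|k(p,a_i,w)\|^2=\|w\|^2$.*

(b) *$\sigma_sk(p,a,w)=k(p,e_p(s)a,w)$.*

(c) *If $Q$ intertwines $p$ with $p'$, then $k(p',Qa,w')=k(p,a,Q^*w')$.*

(d) *$k(p,a,w)+k(p',a',w')=k(p\oplus p',a\oplus a',w\oplus w')$, and the kernels form a dense subspace of $\mathbb L(E)$.*

*Proof.* Assertion (a) follows from (3.1). Uniqueness for the equation of $e_p$ gives
$$e_p(s+t)=(e_p(t)\circ\theta_s)\,e_p(s),\qquad Qe_p=e_{p'}Q,\qquad e_{p\oplus p'}=e_p\oplus e_{p'}.$$
These identities prove (b), (c) and the formula in (d).

For density, take $g_0,\dots,g_m\in L^2(0,\infty)$ and $\mathbf j=(j_1,\dots,j_m)$, and put
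$$I_{\mathbf j}(g_0,\dots,g_m)(t)=\int_{0<s_1<\dots<s_m<t}g_0(s_1)g_1(s_2-s_1)\cdots g_m(t-s_m)\,dW_{j_1}(s_1)\cdots dW_{j_m}(s_m).$$
For $m=0$ this means $g_0(t)$. Itô's isometry gives
$$\mathbb E|I_{\mathbf j}(g_0,\dots,g_m)(t)|^2=(|g_0|^2*\dots*|g_m|^2)(t).\tag{3.2}$$
Write the chaos expansion in the variables $s_1,s_2-s_1,\dots,t-s_m$. It says that the maps $I_{\mathbf j}$ extend to isometries $L^2(0,\infty)^{\otimes(m+1)}\to\mathbb L(\mathbb C)$, whose ranges are orthogonal and together span $\mathbb L(\mathbb C)$.

Let $\epsilon_0,\dots,\epsilon_m$ be the standard basis of $\mathbb C^{m+1}$. For real $\lambda_i>\frac12$, set
$$S=\operatorname{diag}(\lambda_0,\dots,\lambda_m),\qquad Z_j=\sum_{i:\,j_i=j}\epsilon_i\epsilon_{i-1}^*.$$
Since $\sum Z_jZ_j^*\le I$, this frequency lies in $\mathbb H_0$. Solving the triangular equation for $e_p\epsilon_0$ gives
$$(e_p\epsilon_0)_i=I_{(j_1,\dots,j_i)}(e^{-\lambda_0\cdot},\dots,e^{-\lambda_i\cdot}),\qquad0\le i\le m.\tag{3.3}$$
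The functions $e^{-\lambda\cdot}$, $\lambda>\frac12$, are total in $L^2(0,\infty)$, so the kernels are dense. ∎

### 3.2. Time-invariant operators and their realization

**Definition 3.2.** An operator $\mathscr F\in\mathcal L(\mathbb L(U),\mathbb L(\mathscr Y))$ is *time-invariant* if $\mathscr F(f\otimes_sv)=f\otimes_s\mathscr Fv$ for all $s\ge0$, $f\in L^2_{\mathcal F_s}(\Omega)$ and $v\in\mathbb L(U)$.

By taking adjoints, this is equivalent to $\sigma_s\mathscr F^*=\mathscr F^*\sigma_s$ for all $s$. If $u$ vanishes on $(0,s)$, then so does $\mathscr Fu$, and $\sigma_s\mathscr Fu=\mathscr F\sigma_su$. In particular, $\mathscr F$ is causal and extends to $\mathbb L_{loc}(U)$. By (W1) and (W2), the *input-output operator* $u\mapsto Y(\cdot;0,u)$ of a stable system is time-invariant.

**Definition 3.3.** The space $H^\infty_{nc}(\mathbb H_\gamma;U,\mathscr Y)$ consists of the uniformly bounded families $G(p)\in\mathcal L(U^n,\mathscr Y^n)$, where $p\in\mathbb H_\gamma$ and $n$ is the size of $p$, such that
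$$QG(p)=G(p')Q\quad\text{whenever $Q$ intertwines $p$ with $p'$.}$$

This is the usual notion of a bounded noncommutative function [4]. Taking coordinate inclusions for $Q$ shows that $G(p\oplus p')=G(p)\oplus G(p')$.

**Theorem 3.4.** *The relation*
$$\widehat{\mathscr Fu}(p)=G(p)\hat u(p),\qquad u\in\mathbb L(U),\ p\in\mathbb H_0,$$
*defines a bijection between the time-invariant operators $\mathscr F:\mathbb L(U)\to\mathbb L(\mathscr Y)$ and the functions $G\in H^\infty_{nc}(\mathbb H_0;U,\mathscr Y)$. It takes compositions to products, and*
$$\|\mathscr F\|=\sup_{p\in\mathbb H_0}\|G(p)\|.$$

*Proof.* The relation is equivalent to
$$\mathscr F^*k(p,a,w)=k(p,a,G(p)^*w)\quad\text{for all }p,a,w.\tag{3.4}$$
By Lemma 3.1(a) and (d), each of $\mathscr F$ and $G$ determines the other.

Let $\mathscr F$ be time-invariant, and fix $p$ and $w$. With bars denoting entrywise conjugation, consider the linear map
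$$\mathbb C^n\ni x\mapsto\big(\overline{e_p(\cdot)}\,x,\ \mathscr F^*k(p,\bar x,w)\big).$$
By Lemma 3.1(b), it is a stochastic well-posed linear system with state space $\mathbb C^n$, control space $\{0\}$ and output space $U$. Its observation operator is bounded, because the state space is finite dimensional. By Proposition 2.4, the output is a fixed linear function of the state. In other words, there is $w'\in U^n$ such that
$$\mathscr F^*k(p,a,w)=k(p,a,w')\quad\text{for all }a.$$

By Lemma 3.1(a), $w'$ is unique, depends linearly on $w$, and satisfies
$$\|w'\|^2=\sum_i\|\mathscr F^*k(p,a_i,w)\|^2\le\|\mathscr F\|^2\|w\|^2.$$
Define $G(p)^*w=w'$. Applying $\mathscr F^*$ to Lemma 3.1(c) gives $Q^*G(p')^*=G(p)^*Q^*$. Hence $G\in H^\infty_{nc}$ and $\sup\|G(p)\|\le\|\mathscr F\|$.

Conversely, let $G\in H^\infty_{nc}$ have supremum $\kappa$. Fix $p,a,w$ and $\varepsilon>0$. Put
$$P=\mathscr L_p^{-1}(aa^*)+\varepsilon I,\qquad Q=P^{-1/2},\qquad p'=(QSQ^{-1},(QZ_jQ^{-1})_j).$$
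Then
$$\mathscr L_{p'}I=Q(\mathscr L_pP)Q=Q(aa^*+\varepsilon\mathscr L_pI)Q>0,$$
so $p'\in\mathbb H_0$. Since $Q$ intertwines $p$ with $p'$, we have $P^{1/2}G(p)^*=G(p')^*P^{1/2}$. Therefore $\|P^{1/2}G(p)^*w\|\le\kappa\|P^{1/2}w\|$. Letting $\varepsilon\downarrow0$ and using Lemma 3.1(a), we obtain
$$\|k(p,a,G(p)^*w)\|\le\kappa\,\|k(p,a,w)\|.\tag{3.5}$$

As $G$ respects direct sums, the pairs $\big(k(p,a,w),k(p,a,G(p)^*w)\big)$ form a linear space. By (3.5) and Lemma 3.1(d), its closure is the graph of an operator $\mathbb L(\mathscr Y)\to\mathbb L(U)$ of norm at most $\kappa$. Let $\mathscr F$ be the adjoint of this operator. Then (3.4) holds. By Lemma 3.1(b), $\sigma_s\mathscr F^*=\mathscr F^*\sigma_s$ on kernels, hence everywhere.

The assertion on products follows directly from the defining relation. ∎

Let $\Sigma_\gamma$ be stable, and let $G^\gamma$ correspond to its input-output operator. The *transfer function* of $\Sigma$ is
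$$G(S,Z)=G^\gamma(S-\gamma,Z),\qquad(S,Z)\in\mathbb H_\gamma.$$
It is characterized by $\hat Y(p)=G(p)\hat u(p)$ for $x=0$ and compactly supported $u$, so different choices of $\gamma$ are consistent. At scalar frequencies with $Z=0$, we have $G(\lambda,0)=G_0(\lambda)$.

**Theorem 3.5.** *For any $\gamma\in\mathbb R$, every $G\in H^\infty_{nc}(\mathbb H_\gamma;U,\mathscr Y)$ agrees, on $\mathbb H_{\gamma'}$ for all large $\gamma'$, with the transfer function of a stochastic well-posed linear system. In particular, every time-invariant operator is the map $u\mapsto Y(\cdot;0,u)$ of a well-posed Itô equation (1.2).*

*Proof.* We adapt the shift realization of [18]. By rescaling, assume that $\gamma=0$, and let $\mathscr F$ correspond to $G$. Take $H=\mathbb L(\mathscr Y)$ and define
$$X(t)=\sigma_t\big(x+\mathscr F(\mathbf 1_{[0,t]}u)\big),\qquad Y=x+\mathscr Fu.$$

The maps $\sigma_t:H\to L^2_{\mathcal F_t}(\Omega,H)$ are contractions. By Lemma 3.1(b), $t\mapsto\sigma_th$ is mean-square continuous when $h$ is a kernel, and by density this holds for all $h\in H$. Thus $X\in\mathcal C_{\mathbb F}(H)$, and (W1) follows from the causality and boundedness of $\mathscr F$.

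Splitting $u$ at time $s$ gives
$$\sigma_s(x+\mathscr Fu)=X(s)+\mathscr F\sigma_su,$$
which is the output identity in (W2). Replace $u$ by $\mathbf 1_{[0,s+t]}u$ in this formula and apply $\sigma_t$. By (2.2), this gives the state identity.

So we have a stochastic well-posed linear system with $Y(\cdot;0,u)=\mathscr Fu$. Theorem 2.6 provides its equation. ∎

**Remark 3.6.** Let $\Sigma_\gamma$ be stable, $p\in\mathbb H_\gamma$, $x=0$, and let $u$ have compact support. Itô's product formula for $e_p\otimes X$ gives
$$S\hat X=A_{-1}\hat X+B\hat u+\sum_jZ_j\hat z_j.$$
For the regular systems (1.1) of [8], we have $\hat z=\mathscr M\hat X$ and $\hat Y=C_\Lambda\hat X$. Hence
$$G(S,Z)=C_\Lambda\,(S\otimes I-I\otimes A_{-1}-Z\otimes\mathscr M)^{-1}B.$$
The inverse exists because $I\otimes A-S\otimes I+Z\otimes\mathscr M$ generates the exponentially stable semigroup $a\otimes x\mapsto\mathbb E[e_p(t)a\otimes X(t;x,0)]$.

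**Remark 3.7.** Scalar frequencies do not determine the input-output operator. The function
$$(S+1)^{-1}Z_1(S+2)^{-1}-(S+2)^{-1}Z_1(S+1)^{-1}$$
is bounded on $\mathbb H_0$, because $Z_1Z_1^*\le S+S^*$. It vanishes at all scalar frequencies. It does not vanish at $S=\operatorname{diag}(1,2)$, $Z_1=\epsilon_1\epsilon_0^*$.

We end this section with the stochastic form of Weiss's feedback criterion [24]. Call $K\in\mathcal L(\mathscr Y,U)$ an *admissible feedback operator* if, for all $(x,v)$, the equation
$$u=v+KY(\cdot;x,u)\tag{3.6}$$
has a unique solution $u\in\mathbb L_{loc}(U)$, and $(x,v)\mapsto(X,Y)(\cdot;x,u)$ is a stochastic well-posed linear system.

**Corollary 3.8.** *The operator $K$ is admissible if and only if $I-KG(p)$ has a uniformly bounded inverse on some $\mathbb H_\gamma$. The closed-loop transfer function is then $G(I-KG)^{-1}$.*

*Proof.* Suppose that the inverse is bounded. After increasing $\gamma$ and rescaling, $\Sigma$ is stable and $\gamma=0$. The inverse respects intertwinings, so by Theorem 3.4 the operator $I-K\mathscr F$ has a time-invariant inverse. Both operators are causal. Hence (3.6) has the unique solution
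$$u=(I-K\mathscr F)^{-1}\big(v+KY(\cdot;x,0)\big),$$
and (W1) holds. Applying $\sigma_s$ to (3.6) shows that $\sigma_su$ solves the same equation with data $(X(s),\sigma_sv)$. This proves (W2). The closed-loop input-output operator is $\mathscr F(I-K\mathscr F)^{-1}$.

Conversely, let $K$ be admissible, and rescale so that both systems are stable. For $x=0$, the map $v\mapsto u=v+KY$ is a time-invariant inverse of $I-K\mathscr F$. Now apply Theorem 3.4. ∎

## 4. Application to exact controllability

As in [8], a system is *$\tau$-exactly controllable* if $u\mapsto X(\tau;0,u)$ maps $L^2_{\mathbb F}(0,\tau;U)$ onto $L^2_{\mathcal F_\tau}(\Omega,H)$.

In a deterministic system, one input can prescribe several outputs on a short interval. For instance, $(u(t),u(t-1))$ is arbitrary on $(1,2)$. The next lemma shows that this is impossible for adapted processes. Its dimension count is inspired by the curvature invariant on the full Fock space [16].

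**Lemma 4.1.** *Let $\mathscr F:\mathbb L(U)\to\mathbb L(\mathscr Y)$ be time-invariant, with $\dim U<\dim\mathscr Y<\infty$. For every nonempty open interval $J\subset(0,\infty)$,*
$$\inf\big\{\|\mathscr F^*f\|:\ f\in L^2_{\mathbb F}(J;\mathscr Y),\ \|f\|=1\big\}=0.$$

*Proof.* Let $\phi_1,\phi_2$ be a real orthonormal basis of $\operatorname{span}\{e^{-t},e^{-2t}\}\subset L^2(0,\infty)$. Let $\zeta_1,\zeta_2,\dots$ be independent random variables with density $(\phi_1^2+\phi_2^2)/2$ and mean $\mu$. Fix $t_0\in J$ and set $\alpha=n\mu/t_0$, where $n$ is so large that $\alpha>\frac12$.

Let $\mathcal B_n$ be the set of processes
$$I_{(1,\dots,1)}(g_0,\dots,g_{l-1}),\qquad1\le l\le n,\quad g_i\in\{\sqrt\alpha\,\phi_1(\alpha\cdot),\sqrt\alpha\,\phi_2(\alpha\cdot)\}.$$
It is an orthonormal set with $\nu_n=2^{n+1}-2$ elements. Its span $V_n$ is also spanned by the same integrals with $g_i\in\{e^{-\alpha\cdot},e^{-2\alpha\cdot}\}$. By (3.3) and (3.4),
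$$\mathscr F^*(V_n\otimes\mathscr Y)\subset V_n\otimes U.$$
Consequently $\mathcal N_n:=\ker\mathscr F^*\cap(V_n\otimes\mathscr Y)$ has dimension at least $\nu_n$.

We now show that most of $V_n$ is concentrated on $J$. By (3.2),
$$\delta_n:=\frac1{\nu_n}\sum_{b\in\mathcal B_n}\|\mathbf 1_{J^c}b\|^2=\sum_{l=1}^n\frac{2^l}{\nu_n}\,\Pr\Big(\frac{\zeta_1+\dots+\zeta_l}{\alpha}\notin J\Big).$$
For $l=n-i$ with $i$ fixed, the probability tends to zero by the law of large numbers. The corresponding weight is at most $2^{-i}$. Hence $\delta_n\to0$.

Extend an orthonormal basis of $\mathcal N_n$ to one of $V_n\otimes\mathscr Y$. The sum of $\|\mathbf 1_{J^c}f\|^2$ over the extended basis is a trace, equal to $\nu_n\delta_n\dim\mathscr Y$. So there is a unit vector $f_n\in\mathcal N_n$ with $\|\mathbf 1_{J^c}f_n\|^2\le\delta_n\dim\mathscr Y$. Then $\|\mathbf 1_Jf_n\|\to1$, while
$$\mathscr F^*(\mathbf 1_Jf_n)=-\mathscr F^*(\mathbf 1_{J^c}f_n)\to0.\qquad∎$$

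**Theorem 4.2.** *Let a stochastic well-posed linear system with $H\ne\{0\}$ be $\tau$-exactly controllable for some $\tau>0$. Then:*

(i) *$\dim U\ge d\,\dim H$. In particular, $U$ is infinite dimensional if $H$ is, or if $d=\infty$.*

(ii) *The diffusion coefficient is not of the form $z=\mathscr MX$ with $\mathscr M\in\mathcal L(H,H_{-1}^d)$.*

*Proof.* Let $H_0\ne\{0\}$ be a finite dimensional subspace of $D(A^*)$, and let $d'\le d$ be a positive integer. For $h\in D(A^*)$ we have $\langle x,h\rangle=\langle R(\beta,A)x,(\beta-A^*)h\rangle$. Hence the orthogonal projection $\pi$ onto $H_0$ extends boundedly to $H_{-1}$.

By the proof of Theorem 2.6, $X$ together with the output $(\pi z_j)_{j\le d'}\in H_0^{d'}$ is a stochastic well-posed linear system. Rescaling affects neither the hypothesis nor the conclusions, so we assume that this system is stable. Let $\mathscr F$ be its input-output operator.

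Take $J=(\tau-\varepsilon,\tau)$ and $f\in L^2_{\mathbb F}(J;H_0^{d'})$, and put
$$\eta=\sum_{j\le d'}\int_Jf_j\,dW_j.$$
By the open mapping theorem there is $u$, vanishing after $\tau$, with $X(\tau;0,u)=\eta$ and $\|u\|\le c\|f\|$. The constant $c$ does not depend on $f$ or $\varepsilon$. Since $\eta$ is orthogonal to all $\mathcal F_{\tau-\varepsilon}$-measurable variables, (2.5) and Itô's isometry give
$$\|f\|^2=\mathbb E\langle\pi X(\tau)-\pi X(\tau-\varepsilon),\eta\rangle=\mathbb E\Big\langle\int_J\pi(A_{-1}X+Bu)\,dt,\ \eta\Big\rangle+\langle\mathscr Fu,f\rangle.$$
The operators $\pi A_{-1}$ and $\pi B$ are bounded. By (W1), the first term on the right is at most $c_1\sqrt\varepsilon\,\|f\|^2$ in modulus. For all small $\varepsilon$, we therefore have
$$\tfrac12\|f\|^2\le|\langle\mathscr Fu,f\rangle|.\tag{4.1}$$

(i) By (4.1), $\|\mathscr F^*f\|\ge\|f\|/(2c)$ on $L^2_{\mathbb F}(J;H_0^{d'})$. Lemma 4.1 gives $\dim U\ge d'\dim H_0$. The claim follows because $D(A^*)$ is dense and $H_0$ and $d'$ are arbitrary.

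(ii) If $z=\mathscr MX$, then (W1) gives $\|\mathbf 1_J\mathscr Fu\|\le c_2\sqrt\varepsilon\,\|f\|$. This contradicts (4.1) for small $\varepsilon$. ∎

**Remark 4.3.** Assertion (ii) extends the obstruction of [13, 14] to unbounded coefficients. It settles the question in [8, Remark 2.11]: a system (1.1) with $H\neq\{0\}$ is never exactly controllable, whatever the admissible operator $B$.

The bound in (i) is sharp up to one. Let $H$ and $d$ be finite dimensional and finite respectively, and let $(A,b)$ be a controllable pair with scalar input. Then
$$dX=(AX+bv)\,dt+z\,dW,$$
with controls $(v,z)\in\mathbb C\times H^d$, is exactly controllable. Indeed, a deterministic $v$ produces the mean of the target, and Itô's representation theorem provides $z$.

Our last result shows that the obstruction in (ii) does not extend to all unbounded noise operators.

**Proposition 4.4.** *There is a stochastic well-posed linear system with $U=H$ infinite dimensional, governed by*
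$$dX=(A_{-1}X+u)\,dt+M_\Lambda X\,dW,$$
*which is $\tau$-exactly controllable for every $\tau>0$.*

*Proof.* Let $H=U=L^2(\Omega)$. The maps $\sigma_t:H\to L^2_{\mathcal F_t}(\Omega,H)$ are unitary. The function $t\mapsto\sigma_th$ is mean-square continuous. Indeed, it suffices to check this on the total set of variables $h=\exp(i\int_0^\infty g\,dW)$, with $g$ real, deterministic and square integrable, for which
$$\sigma_th=\exp\Big(i\int_0^tg\,dW\Big)\otimes\exp\Big(i\int_0^\infty g(t+\cdot)\,dW\Big).$$

Put $Y=0$ and
$$X(t)=\sigma_t\Big(x+\int_0^t\sigma_r^{-1}\big(u(r)\big)\,dr\Big).$$
The integrand is weakly measurable, hence measurable, and has norm $\|u(r)\|_{L^2(\Omega,H)}$. So $X\in\mathcal C_{\mathbb F}(H)$ and (W1) holds. Axiom (W2) follows from $\sigma_s\sigma_{s+t}=\sigma_t\sigma_s$ and its consequence $\sigma_s\sigma_{s+r}^{-1}=\sigma_r^{-1}\sigma_s$.

A target $\eta\in L^2_{\mathcal F_\tau}(\Omega,H)$ is reached from $x$ by the control
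$$u(r)=\tau^{-1}\sigma_r(\sigma_\tau^{-1}\eta-x).$$

It remains to identify the equation. For deterministic $v\in H$ we have $\sigma_t\sigma_r^{-1}v=(\sigma_{t-r}v)\circ\theta_r$, whose expectation is $T(t-r)v$. Hence $B=I$.

For $x=0$ and a constant input $v$, we have $\|X(t)\|_{L^2(\Omega,H)}\le t\|v\|$. By (2.5), $\|z\|_{L^2_{\mathbb F}(0,t)}=O(t)$, and so $t^{-1}\int_0^t\mathbb Ez\,ds=O(\sqrt t)$. The mean system of $(X,z)$ is therefore regular with feedthrough zero. By Corollary 2.7, $z=M_\Lambda X$. ∎

## References

[1] D. Alpay and D. Levanony, *Linear stochastic systems: a white noise approach*, arXiv:0811.4321.

[2] W. Arveson, *Continuous analogues of Fock space*, Mem. Amer. Math. Soc., 80 (1989), no. 409.

[3] J. A. Ball and V. Bolotnikov, *Hardy-space function theory, operator model theory, and dissipative linear systems: the multivariable, free-noncommutative, weighted Bergman-space setting*, arXiv:1906.02814.

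[4] J. A. Ball, G. Marx and V. Vinnikov, *Noncommutative reproducing kernel Hilbert spaces*, J. Funct. Anal., 271 (2016), pp. 1844–1920.

[5] C. Briat, *Covariance systems on Hilbert spaces*, arXiv:2612.42325.

[6] Y. Fourès and I. E. Segal, *Causality and analyticity*, Trans. Amer. Math. Soc., 78 (1955), pp. 385–405.

[7] D. Hinrichsen and A. J. Pritchard, *Stochastic $H^\infty$*, SIAM J. Control Optim., 36 (1998), pp. 1504–1538.

[8] F. Z. Lahbiri and S. Hadd, *A functional analytic approach to infinite dimensional stochastic linear systems*, arXiv:2005.07254.

[9] F. Lamoline and J. Winkin, *Well-posedness of boundary controlled and observed stochastic port-Hamiltonian systems*, IEEE Trans. Automat. Control, 65 (2020), pp. 4258–4264.

[10] J. M. Lindsay and S. J. Wills, *Quantum stochastic operator cocycles via associated semigroups*, arXiv:math/0512398.

[11] Q. Lü, *Stochastic well-posed systems and well-posedness of some stochastic partial differential equations with boundary control and observation*, SIAM J. Control Optim., 53 (2015), pp. 3457–3482.

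[12] Q. Lü and Y. Wang, *A unified Kalman-type classification of controllability for linear stochastic systems*, arXiv:2610.14975.

[13] Q. Lü, J. Yong and X. Zhang, *Representation of Itô integrals by Lebesgue/Bochner integrals*, J. Eur. Math. Soc., 14 (2012), pp. 1795–1823.

[14] S. Peng, *Backward stochastic differential equation and exact controllability of stochastic control systems*, Progr. Natur. Sci., 4 (1994), pp. 274–284.

[15] G. Popescu, *Multi-analytic operators on Fock spaces*, Math. Ann., 303 (1995), pp. 31–46.

[16] G. Popescu, *Curvature invariant for Hilbert modules over free semigroup algebras*, Adv. Math., 158 (2001), pp. 264–309.

[17] D. Salamon, *Infinite dimensional linear systems with unbounded control and observation: a functional analytic approach*, Trans. Amer. Math. Soc., 300 (1987), pp. 383–431.

[18] D. Salamon, *Realization theory in Hilbert space*, Math. Systems Theory, 21 (1989), pp. 147–164.

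[19] G. Salomon, O. M. Shalit and E. Shamovich, *Algebras of bounded noncommutative analytic functions on subvarieties of the noncommutative unit ball*, Trans. Amer. Math. Soc., 370 (2018), pp. 8639–8690.

[20] A. V. Skorokhod, *Operator stochastic differential equations and stochastic semigroups*, Russian Math. Surveys, 37 (1982), no. 6, pp. 177–204.

[21] O. J. Staffans, *Well-Posed Linear Systems*, Cambridge University Press, 2005.

[22] O. J. Staffans and G. Weiss, *Transfer functions of regular linear systems. Part II: The system operator and the Lax–Phillips semigroup*, Trans. Amer. Math. Soc., 354 (2002), pp. 3229–3262.

[23] G. Weiss, *Transfer functions of regular linear systems. Part I: Characterizations of regularity*, Trans. Amer. Math. Soc., 342 (1994), pp. 827–854.

[24] G. Weiss, *Regular linear systems with feedback*, Math. Control Signals Systems, 7 (1994), pp. 23–57.
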